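# Querying Priced Information in Databases: the Deterministic Non-Preemptive Case

Claude

*Autonomous unpublished manuscript*

A conjunctive query with $k$ expensive predicates is to be answered by $k$ processors, one for each attribute, none of which may interrupt an evaluation. Carmo et al. gave a deterministic polynomial time algorithm with approximation ratio $O(k\log^2k)$. They asked whether the ratio $k$, which they attain with preemption, can be attained in polynomial time without it.

We answer this question negatively for deterministic algorithms and large $k$, assuming that sparse random formulas over large alphabets have no short refutations (a nondeterministic analogue of Feige's hypothesis). Under this assumption, every deterministic polynomial time algorithm has ratio $\Omega(k\log k/\log\log k)$. We nearly match this bound, unconditionally, with a deterministic polynomial time algorithm of ratio $(1+o(1))\,k\ln k$. When algorithms are compared with the fractional optimum, both bounds hold without any assumption, and the lower bound applies to deterministic algorithms of unlimited running time.

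Additional Key Words and Phrases: Competitive analysis, preemption, random constraint satisfaction

## 1. INTRODUCTION

When the predicates of a database query are expensive, the response time depends mainly on which attribute values are tested, and in what order. A value may occur in many tuples, and in a conjunctive query one failed test eliminates all of them. Since the outcomes are not known in advance, choosing the tests is an online problem.

Carmo et al. [2007] studied this problem when each of the $k$ attributes has its own processor. If tests can be suspended, the processors can all work on the same tuple and leave it together as soon as one test fails. This takes at most $k$ times as long as the best schedule in hindsight, and no deterministic strategy does better. Without preemption the processors cannot stay in step, and the guarantee they obtained is $O(k\log^2k)$. We study how much of this loss is necessary.

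### 1.1 Problem Statement

An instance $\mathcal I=(G,\delta,\gamma)$ of the *distributed Dynamic $k$-partite Ordering problem* ($\mathsf{dD}k\mathsf O$) has three parts:

- a hypergraph $G$ with vertex classes $V_1,\dots,V_k$, each edge having exactly one vertex in each class;
- positive rational *costs* $\gamma(v)$;
- *values* $\delta(v)\in\{0,1\}$.

Vertices represent attribute values and edges represent tuples. A vertex is *true* if $\delta(v)=1$ and *false* otherwise. An edge is true if all its vertices are.

An algorithm knows $G$ and $\gamma$. To learn $\delta(v)$ for $v\in V_i$, it must *evaluate* $v$, which occupies processor $i$ for $\gamma(v)$ units of time. An edge is *settled* once one of its vertices is known to be false, or all are known to be true. The cost $\gamma(\mathcal A(\mathcal I))$ of algorithm $\mathcal A$ is the time at which all edges are settled. Internal computation is not charged to this cost, and $\mathcal A$ is a *polynomial time* algorithm if that computation is polynomial in the size of the instance.

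Unless we say otherwise, algorithms are deterministic and *non-preemptive*: an evaluation that has started runs to completion.

### 1.2 Measuring the Performance of Algorithms

Let $\mathrm{opt}(\mathcal I)$ be the minimum of $\max_i\sum_{v\in S\cap V_i}\gamma(v)$ over all vertex sets $S$ whose values settle every edge. The *deficiency* of $\mathcal A$ is
$$d(\mathcal A)=\sup_{\mathcal I}\ \gamma(\mathcal A(\mathcal I))/\mathrm{opt}(\mathcal I).$$

We also use the natural relaxation of this benchmark. A *fractional evaluation* is a vector $x\in[0,1]^{V(G)}$ that equals $1$ on the vertices of true edges, and sums to at least $1$ over the false vertices of every other edge. Its cost is the largest of the $k$ sums $\sum_{v\in V_i}\gamma(v)x_v$ and the numbers $\gamma(v)$ with $x_v>0$.

Let $\mathrm{opt}_f(\mathcal I)$ be the least such cost. The *fractional deficiency* $d_f(\mathcal A)$ is defined with $\mathrm{opt}_f$ in place of $\mathrm{opt}$. Clearly $d(\mathcal A)\le d_f(\mathcal A)$.

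At any moment, every fractional evaluation $x$ and every unsettled edge $e$ satisfy
$$\sum\{x_v: v\in e,\ v\text{ not yet evaluated}\}\ge1. \tag{1}$$
The preemptive algorithm $\mathcal P'$ of Carmo et al. always works on all the unevaluated vertices of one unsettled edge. Integrating (1) over time bounds its cost by $\sum_v\gamma(v)x_v$. Thus $d_f(\mathcal P')\le k$, and with preemption nothing is lost by using the relaxed benchmark.

### 1.3 Statement of Results

Section 2 treats the fractional deficiency and uses no unproved assumption.

- Every deterministic non-preemptive algorithm, whatever its running time, has fractional deficiency $\Omega(k\log k/\log\log k)$ (Theorem 2.1). In particular, each such algorithm is slower than $\mathcal P'$ by a factor $\Omega(\log k/\log\log k)$ on some instance.
- A simple deterministic non-preemptive polynomial time algorithm has fractional deficiency, and hence deficiency, at most $(1+o(1))\,k\ln k$ (Theorem 2.8).

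Section 3 treats the deficiency itself. Assuming that certain sparse random formulas have no short refutations (Hypothesis R, stated in Section 3.1), every deterministic non-preemptive polynomial time algorithm has deficiency $\Omega(k\log k/\log\log k)$ (Theorem 3.1). Some complexity assumption is needed here, because deficiency $k$ is attainable in polynomial time if $\mathrm P=\mathrm{NP}$ (Proposition 3.3).

The lower bounds are asymptotic in $k$, and we have not optimized their constants. They say nothing about small $k$ or about randomized algorithms. Section 4 lists open problems.

### 1.4 Related Work

The competitive analysis of priced queries was introduced by Charikar et al. [2002]. For a single monotone function and one processor, Cicalese and Laber [2011] found the best deterministic ratio by linear programming. Laber et al. [2002] studied two non-preemptive processors.

The closest work is that of Carmo et al. [2007]. They prove the lower bound $k$ with or without preemption, the matching preemptive upper bound, and the non-preemptive bound $O(k\log^2k)$. The question we address is their second open problem. We know of no better published bound for deterministic polynomial time algorithms and general $k$, and of no earlier lower bound exceeding $k$.

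Our algorithm keeps their use of the primal-dual method of Bar-Yehuda and Even [1981], and their division into $k$ phases. We add the greedy rule from *cup games* and adapt its harmonic analysis [Dietz and Sleator 1987; Bender et al. 2019; Kuszmaul 2020].

Our adversary starts from the cup game idea of retreating to whatever has not been served. The new difficulty is that the algorithm sees the whole hypergraph and can probe the line of retreat beforehand. One step in handling this uses the energy increment argument of Frieze and Kannan [1999].

In Section 3 the guarantee of a deterministic algorithm serves as a proof system, an idea used for another problem by Ilango et al. [2023].

## 2. THE FRACTIONAL CASE

We first prove the lower bound and then give the algorithm that nearly matches it.

### 2.1 Lower Bounds

**Theorem 2.1.** *Every deterministic non-preemptive algorithm for* $\mathsf{dD}k\mathsf O$ *has fractional deficiency* $\Omega(k\log k/\log\log k)$.

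The adversary hides a set $W$ of false vertices, on which a cheap fractional evaluation is supported. At any time the vertex classes have been narrowed down to about $\log k/\log\log k$ different scales, and a typical surviving edge meets $W$ at many of these scales. This is the source of the extra factor.

Edges that meet $W$ too rarely are covered by private vertices, called guards. The algorithm may evaluate guards too. The adversary must then choose between giving up the edge and committing to cover it.

#### 2.1.1 The Instances

Throughout Section 2.1, $k$ is sufficiently large, and $o(1)$ refers to $k\to\infty$. Put
$$L=\lceil\log_2k\rceil,\qquad b=2L^{24},\qquad \varepsilon=L^{-7},\qquad \ell=L^2,\qquad \Lambda=L^4 .$$
Let $H$ be the largest integer with $L^{31}b^H\le k/2$, and put
$$B=\lfloor k/(2b^H)\rfloor,\quad k_1=Bb^H,\quad k_2=k-k_1,\quad \tau=2BH,\quad \Gamma=k^{2k_2}.$$
Then $H=\Theta(\log k/\log\log k)$, $H\le L$, $B\ge L^{31}$ and $k/4\le k_1\le k/2\le k_2$.

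Let $n\ge1$ and $m\ge\Gamma$. Each of the *main classes* $V_1,\dots,V_{k_1}$ has $b^H\tau n$ vertices of cost $1/n$. A *tuple* is an element of $\Omega=V_1\times\dots\times V_{k_1}$.

A list $\mathcal L\in\Omega^m$ defines a hypergraph $G_{\mathcal L}$ with one edge for each entry $e$ of the list. This edge consists of the coordinates of $e$ and of $k_2$ private vertices $\beta_1(e),\dots,\beta_{k_2}(e)$, its *guards*. The guard $\beta_j(e)$ lies in $V_{k_1+j}$ and costs $k^{2(j-1)}/m\le\Gamma/m$. We call $\beta_{k_2}(e)$ the *top guard*.

Let $W=(W_i)$ consist of sets $W_i\subseteq V_i$ of size $BHn$, one in each main class. An entry of $\mathcal L$ is *exposed* if fewer than $BH/20$ of its coordinates lie in $W$. A pair $(\delta,W)$ is a *trap* for algorithm $\mathcal A$ on $\mathcal L$ if:

- **(T1)** all vertices of $W$ and all top guards are false;
- **(T2)** the cheapest false guards of the exposed entries have total cost at most $2$;
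- **(T3)** $\mathcal A$ has cost at least $k_1H$ on $(G_{\mathcal L},\delta,\gamma)$.

**Lemma 2.2.** *There is $\Delta_0=\Delta_0(k)$ such that, for every deterministic non-preemptive $\mathcal A$, every $n\ge1$ and every $m\ge\Delta_0n$, at least half of the lists in $\Omega^m$ admit a trap for $\mathcal A$.*

*Proof of Theorem 2.1.* Given a trap, put $x=20/(BH)$ on $W$, put $x=1$ on the cheapest false guard of each exposed entry, and put $x=0$ elsewhere. By (T1) and (T2), this is a fractional evaluation of cost at most $20$. By (T3), $d_f(\mathcal A)\ge kH/80$. □

One list would suffice for Theorem 2.1. The full strength of Lemma 2.2 is needed in Section 3. The rest of Section 2.1 proves the lemma.

#### 2.1.2 The Adversary

We need some further constants, all depending only on $k$. Let $P=2k^5$. Choose $\theta\in(0,1]$ with $64k\varepsilon^{-2}\sqrt{2\theta\Gamma}\le k^{-4}$, and put
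$$N_0=\frac P\theta+k,\qquad \xi=\frac{k^{-4}}{N_0},\qquad M=2^{k(k+1+N_0\Gamma^2/\xi^2)},\qquad \zeta=\frac{k^{-k}}{2^{k+2}N_0\Gamma M}.$$

A *box* is a product of subsets of the main classes, and $\mathrm{vol}$ is the uniform probability measure on $\Omega$. There are $2^{k_1b^H\tau n}$ boxes. By Hoeffding's inequality and a union bound, we can choose $\Delta_0\ge\Gamma/\theta$ so that, whenever $m\ge\Delta_0n$, at least half of the lists satisfy
$$\bigl|\,|\mathcal L\cap S|/m-\mathrm{vol}(S)\,\bigr|\le\zeta\quad\text{for every box }S. \tag{2}$$

Fix such a list and an algorithm $\mathcal A$. We describe a randomized adversary that fixes the value of each vertex when $\mathcal A$ starts to evaluate it. We will show that it produces a trap with positive probability.

**The clock.** Take a complete ordered $b$-ary tree of height $H$. An ancestor $z$ of a leaf $s$ is *early* for $s$ if the path from $z$ to $s$ passes through one of the first $b/2$ children of $z$. A leaf with at least $H/2$ early ancestors is a *stage*. By symmetry, at least half of the leaves are stages.

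The adversary traverses the tree. It lets $\mathcal A$ run for a half-open interval of length $\tau$ at each stage, and for no time elsewhere. The total time $T$ satisfies $k_1H\le T\le k^2$.

**The main vertices.** Each main class $i$ travels from the root to a leaf, carrying a shrinking set $U_i$. Initially all main classes wait at the root and $U_i=V_i$. The adversary calls the following procedure on the root.

> **Procedure** Visit$(z)$, for $z$ of height $h\ge1$ with children $z_1,\dots,z_b$
>
> Let $u=b^{h-1}\tau n$. For $j=1,\dots,b$, let $a=b-j+1$ and perform *step* $(z,j)$:
>
> 1. For each class $i$ waiting at $z$, independently draw a set $R_i\subseteq U_i$ of size $u$, from a distribution chosen in Lemma 2.3.
> 2. Each class $i$ waiting at $z$ *descends* with probability $1/a$, independently of everything else. If it does, it now waits at $z_j$, and $U_i\leftarrow R_i$.
> 3. Call Visit$(z_j)$.
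> 4. For each class $i$ still waiting at $z$, let $Q_i$ be the lexicographically first $u$-subset of $U_i$ that contains all vertices of $U_i$ started by $\mathcal A$. Set $U_i\leftarrow U_i\setminus Q_i$.
>
> **Procedure** Visit$(s)$, for a leaf $s$
>
> For each class $i$ that has arrived at $s$, split $U_i$ into its first and second halves. A fair coin decides which half is $X_i$ and which is $W_i$. If $s$ is a stage, then let $\mathcal A$ run for time $\tau$.

By induction, at line 1 each waiting class has $|U_i|=au$, and no vertex of $U_i$ has been started. Indeed, line 3 lasts at most $u/n$ units of time. As there is no preemption, processor $i$ starts at most $u$ vertices in that time, so $Q_i$ exists. At a leaf we get $|X_i|=|W_i|=BHn$.

A main vertex is declared true exactly when it lies in some $X_i$. This is consistent, because no vertex of $X_i$ is started before $X_i$ is defined.

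Given the history up to any point, the final leaves of the classes are independent, and each is uniform over the leaves still available to that class. Let $\mathcal B$ be the event that every leaf receives between $B/2$ and $2B$ classes. By Chernoff's bound, $\mathbb P(\mathcal B)=1-o(1)$.

**The guards.** Top guards are false, and so are all guards not started before time $T$. Suppose that $\mathcal A$ starts $\beta_j(e)$ before time $T$, where $j<k_2$.

If $e$ is outside the current box $\prod_iU_i$, the guard is false. Otherwise we call this event a *request* $\rho$, with tuple $e^\rho=e$ and *price* $p_\rho=\gamma(\beta_{j+1}(e))$. The adversary either *accepts* the request and makes the guard true, or rejects it and makes the guard false.

Each processor starts vertices of total cost at most $T+1\le 2k^2$. Hence the total price of all requests is at most $P$.

To decide on requests, the adversary maintains a partition $\Pi$ of each main class into *atoms*, initially trivial. A *cell* is a product of atoms, one from each main class. To *refine $\Pi$ by* a family $(S_i)$ is to split the atoms of each $V_i$ along $S_i$. At the beginning of each stage, $\Pi$ is refined by $(U_i)$.

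Accepted requests are grouped into consecutive *batches*. A batch is closed when its price reaches $\theta$ or the stage ends. There are at most $N_0$ batches, each of price at most $2\theta$.

When batch $t$ closes, let $w_t(e)$ be $m$ times the total price of its requests on the entry $e$. Then $0\le w_t\le\Gamma$. Regard $w_t$ as a random variable on a uniformly chosen entry of $\mathcal L$. As long as refining $\Pi$ by some family changes $\mathbb E[w_t\mid\text{cell}]$ by more than $\xi$ in $L^2$ norm, refine $\Pi$ by the first such family.

Each of these refinements increases the squared norm of the conditional expectation by more than $\xi^2$, so there are at most $\Gamma^2/\xi^2$ of them per batch. Consequently there are never more than $M$ cells, even after one last refinement by $(X_i)$.

A *cohort* is a pair $(s,z)$, where $s$ is a stage and $z$ is an early ancestor of $s$. Its set of classes $I=I(s,z)$ consists of those waiting at $z$ during stage $s$. Distinct cohorts of one stage have disjoint sets of classes.

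For a request $\rho$ in stage $s$, let $A^\rho_i\subseteq U_i$ be the atom containing $e^\rho_i$ when the request is made. For $x\in\Omega$, put
$$\varphi^\rho_i=\frac{|U_i|}{|A_i^\rho|}\mathbf 1_{A^\rho_i},\qquad K_\rho(x)=\operatorname*{avg}_{J\subseteq I,\ |J|=\ell}\ \prod_{i\in J}\varphi^\rho_i(x_i),\qquad F_{s,z}=\sum_\rho p_\rho K_\rho .$$
The sum is over the requests of stage $s$ made so far, including the current one. We take $K_\rho=0$ if $|I|<\ell$. The rule is:

> Accept $\rho$ if and only if $F_{s,z}(e^\rho)\le L^{8\ell}$ for every cohort $(s,z)$ of the current stage.

Thus a request is rejected only where the algorithm has concentrated its requests very heavily.

**The sets $R_i$.** The adversary sends a descending class into a set distributed like the one it would have lost by staying.

**Lemma 2.3.** *The distributions in line 1 can be chosen, as functions of the history, with the following property. At every step with $a>1$, given the history before the step, $R_i$ has the same law as $Q_i$ conditioned on $i$ not descending.*

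*Proof.* A history is determined by the outcomes of the adversary's random choices, so there are finitely many. A *strategy* assigns a distribution on the $u$-subsets of $U_i$ to each history preceding a step with $a>1$ and each waiting class $i$. The strategies form a finite product of simplices.

Given a strategy, run the process from each such history and record the law of $Q_i$ conditioned on $i$ not descending. This defines a new strategy. The conditioning event has the fixed probability $1-1/a$, so the map is polynomial and hence continuous. Brouwer's theorem gives a fixed point. □

#### 2.1.3 Adversary Analysis

We use the following standard inequality.

**Lemma 2.4.** *Let $Z_1,\dots,Z_N\in[0,c]$ be adapted to a filtration $(\mathcal F_t)$, let $\mu=\sum_t\mathbb E[Z_t\mid\mathcal F_{t-1}]$, and let $0<\eta\le1$. With probability at least $1-2e^{-\Lambda}$,*
$$\Bigl|\sum_tZ_t-\mu\Bigr|\le\eta\mu+c\Lambda/\eta.$$

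*Proof.* We may take $c=1$. For $|\lambda|\le1$, convexity and $e^\lambda-1\le\lambda+\lambda^2$ give
$$\mathbb E[e^{\lambda Z_t}\mid\mathcal F_{t-1}]\le\exp\bigl((\lambda+\lambda^2)\,\mathbb E[Z_t\mid\mathcal F_{t-1}]\bigr).$$
Hence $\mathbb E\exp(\lambda\sum_tZ_t-(\lambda+\lambda^2)\mu)\le1$. Apply Markov's inequality with $\lambda=\pm\eta$. □

Let $(s,z)$ be a cohort, with $s$ visited during step $(z,j_0)$, so that $j_0\le b/2$. Its *tests* are the following pairs $(I',(S_i)_{i\in I'})$:

- for each step $(z,j)$ with $j_0<j\le b$, the classes that descend, with their sets $R_i$;
- for each step $(z,j)$ with $j_0\le j<b$, the classes that stay, with their sets $Q_i$.

A tuple $x$ *fails* the test if $x_i\in S_i$ for more than $\varepsilon|I'|$ classes $i\in I'$. All cohorts together have at most $2b\cdot Hb^H\le k$ tests.

The next lemma shows that a tuple which fails no test is very likely to meet $W$ often.

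**Lemma 2.5.** *Fix a cohort $(s,z)$ with class set $I$, and condition on the history through the end of stage $s$. Let $x$ be a tuple with $x_i\in U_i$ for all $i\in I$. Let $N(x)$ be the number of $i\in I$ with $x_i\in X_i\cup W_i$. Outside an event of conditional probability at most $e^{-\Lambda/2}$, the event $\mathcal B$ implies both of the following.*

*(a) $N(x)\le L^7B$.*

*(b) If $x$ fails no test of $(s,z)$, then $x_i\in W_i$ for at least $B/10$ classes $i\in I$.*

*Proof.* Let $z$ have height $h$, and let $\eta=1/(20H)$. Call $i\in I$ *marked* as long as $x_i\in U_i$. We consider only the steps $(z,j)$ with $j>j_0$ and the steps nested in them.

Let $v_h$ be the number of marked classes at the start of step $(z,j_0+1)$, divided by $(b-j_0)b^{h-1}$. For $t<h$, let $v_t$ be $b^{-t}$ times the number of classes that are marked just after descending to height $t$. Thus $v_0=N(x)$. We compare $v_{t-1}$ with $v_t$ for $1\le t\le h$.

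For a step at height $t$, with parameter $a$, define:

- $A$, the number of marked classes waiting at its start;
- $\omega$, the number of these that descend;
- $\alpha$, the number of these that descend and have $x_i\in R_i$;
- $\kappa$, the number of these that stay and have $x_i\in Q_i$, divided by $a-1$. If $a=1$, put $\kappa=A=\alpha$.

By Lemma 2.3, $\alpha$ and $\kappa$ have the same expectation given the history before the step. It equals $a^{-1}\sum_i\mathbb P(x_i\in R_i)$, summed over the marked waiting classes.

Let $\mu$ be $b^{1-t}$ times the sum of these expectations over the steps at height $t$. Let $D=b^{1-t}\sum\kappa$, and note that $v_{t-1}=b^{1-t}\sum\alpha$. We apply Lemma 2.4 four times.

First, the classes contribute to $\alpha$ independently within a step. Revealing them one at a time gives
$$|v_{t-1}-\mu|\le\eta\mu+\Lambda/\eta. \tag{3}$$

Second, if $a>1$, the next step at the same node begins with $A^+=A-\omega-(a-1)\kappa$ marked classes. Therefore
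$$\kappa=\frac Aa-\frac{A^+}{a-1}-\frac{\omega-A/a}{a-1}.$$
Telescoping at each node gives
$$D=v_t-b^{1-t}\sum_{\text{steps with }a>1}\frac{\omega-A/a}{a-1}.$$
The conditional mean of $\omega$ is $A/a$. Since $A$ does not increase from step to step at a node, we have $b^{1-t}\sum A/(a(a-1))\le bv_t$. Revealing descents one at a time, and using $\eta/b$ in place of $\eta$, we obtain
$$|D-v_t|\le\eta v_t+b\Lambda/\eta. \tag{4}$$

Third, $\kappa\le2A/a$ always, and on $\mathcal B$ we have $A\le2Bab^{t-1}$. The latter condition is determined before the step. Apply Lemma 2.4 to $b^{1-t}\kappa$ times the indicator of this condition. On $\mathcal B$ we get
$$|D-\mu|\le\eta\mu+4B\Lambda/\eta. \tag{5}$$

Fourth, apply it to $\min\{b^{1-t}\kappa,\,8\varepsilon B\}$, whose conditional means sum to at most $\mu$. This gives
$$D\le(1+\eta)\mu+8\varepsilon B\Lambda/\eta,\quad\text{provided }b^{1-t}\kappa\le8\varepsilon B\text{ at every step.} \tag{6}$$

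*Part (a).* Inequalities (3)–(5) give $v_{t-1}\le(1+4\eta)v_t+6B\Lambda/\eta$. On $\mathcal B$ we have $v_h\le2B$, so
$$v_0\le e^{1/5}(2B+120H^2\Lambda B)\le L^7B.$$

*Part (b).* Suppose that $\mathcal B$ holds and that $x$ fails no test. We check the proviso in (6). At the node $z$, the tests give $b^{1-h}\kappa\le2\varepsilon B$ directly.

The tests also show that at most $2\varepsilon Bb^{h-1}$ classes are marked just after descending to any one child of $z$. These classes then choose independent uniform leaves of that child's subtree. By Chernoff's bound, outside an event of probability $ke^{-2\varepsilon B/3}$, no leaf receives more than $4\varepsilon B$ of them. At every lower step we then have $A\le4\varepsilon Bab^{t-1}$, and the proviso follows from $\kappa\le 2A/a$.

Now (3), (4) and (6) give
$$v_{t-1}\ge(1-3\eta)v_t-(8\varepsilon B+b+1)\Lambda/\eta.$$
The test of step $(z,j_0)$ gives $v_h\ge(1-\varepsilon)B/2$. Hence
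$$N(x)\ge0.85(1-\varepsilon)B/2-20H^2\Lambda(8\varepsilon B+b+1)\ge B/3,$$
because the subtracted term is $O(B/L)$.

Finally, apply Lemma 2.4 with $\eta=1/4$ to the coins tossed at the leaves. At least $3N(x)/8-4\Lambda\ge B/10$ of these coordinates lie in $W$.

The exceptional events have total probability at most $(8H+2)e^{-\Lambda}+ke^{-2\varepsilon B/3}\le e^{-\Lambda/2}$. □

We next show that the acceptance rule leaves few accepted requests that fail a test.

**Lemma 2.6.** *With probability $1-o(1)$, the accepted requests whose tuple fails a test of some cohort of their own stage have total price at most $1/2$.*

*Proof.* We work on $\mathcal B$. Fix a test $(I',(S_i))$ of a cohort $(s,z)$, so that $|I'|\ge B/2$.

Let $f_{t,i}(v)$ be the density of $S_i$ in the atom of $v$ during batch $t$. Let $f'_{t,i}(v)$ be its density after the refinements made on closing that batch. For a request $\rho$ of stage $s$ in batch $t$, put
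$$\sigma_\rho=\operatorname*{avg}_{i\in I'}f_{t,i}(e_i^\rho),\qquad \sigma'_\rho=\operatorname*{avg}_{i\in I'}f'_{t,i}(e^\rho_i).$$
An accepted request that fails the test falls into at least one of three cases.

*Case 1: $\sigma'_\rho\le3\varepsilon/4$.* Consider the cells after batch $t$ has been closed and its refinements made. Let $S$ be the set of failing tuples in those cells on which $\operatorname{avg}_if'_{t,i}\le3\varepsilon/4$.

By Hoeffding's inequality, $S$ occupies at most a fraction $e^{-\varepsilon^2B/16}$ of each cell. Within each cell it is a disjoint union of at most $2^k$ boxes.

The set $S$ is a union of cells of the partition refined by $(S_i)$. By the stopping rule for refinements, replacing $w_t$ by $\mathbb E[w_t\mid\text{cell}]$ changes $\mathbb E[w_t\mathbf 1_S]$ by at most $\xi$. Using (2) cell by cell, the price of the requests of batch $t$ in $S$ is
$$\mathbb E[w_t\mathbf 1_S]\le e^{-\varepsilon^2B/16}\,\mathbb E[w_t]+2^{k+1}\Gamma M\zeta+\xi .$$
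The sum over all batches is at most $3k^{-4}$.

*Case 2: $\sigma'_\rho-\sigma_\rho>\varepsilon/4$.* Say that $v\in V_i$ *jumps* in batch $t$ if $f'_{t,i}(v)-f_{t,i}(v)>\varepsilon/8$. As $|I'|\ge8/\varepsilon$, at least two coordinates of $e^\rho$ jump.

Let $\nu_t$ be the sum over $i\in I'$ of the fraction of $V_i$ that jumps in batch $t$. For fixed $i$, the functions $f'_{t,i}-f_{t,i}$ are martingale differences of $\mathbf 1_{S_i}$, so their squared norms sum to at most $1$. Hence $\sum_t\nu_t\le64k/\varepsilon^2$.

The tuples with two jumping coordinates lie in at most $k^2$ boxes of total volume at most $\nu_t^2$. By (2), their price in batch $t$ is at most
$$\min\{2\theta,\ \Gamma\nu_t^2+\Gamma k^2\zeta\}\le\sqrt{2\theta\Gamma}\,\nu_t+\Gamma k^2\zeta .$$
The sum over all batches is at most $2k^{-4}$.

*Case 3: $\sigma_\rho>\varepsilon/2$.* Let $I=I(s,z)$. For each $\ell$-subset $J$ of $I$, put
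$$\Phi_J(x)=\sum_{\rho\text{ accepted in stage }s}p_\rho\prod_{i\in J}\varphi_i^\rho(x_i).$$
Norms and inner products refer to the uniform probability measure on $\prod_iU_i$, with the sets $U_i$ of stage $s$.

If $\rho'$ is no later than $\rho$, then $\varphi_i^{\rho'}$ is constant on $A_i^\rho$. Hence $\langle\varphi_i^{\rho'},\varphi_i^\rho\rangle=\varphi_i^{\rho'}(e^\rho_i)$. Expanding the square and using the acceptance rule gives
$$\operatorname*{avg}_{J\subseteq I}\|\Phi_J\|^2\le2\sum_{\rho\text{ accepted}}p_\rho\sum_{\rho'\text{ no later than }\rho}p_{\rho'}K_{\rho'}(e^\rho)\le2PL^{8\ell}.$$

Given the history through stage $s$, the set $I'$ contains each class of $I$ independently with some fixed probability $\pi$. By Markov's inequality, with probability at least $1-k^{-2}$,
$$\sum_{J\subseteq I'}\|\Phi_J\|^2\le k^2\pi^\ell\sum_{J\subseteq I}\|\Phi_J\|^2 .$$
On $\mathcal B$ we have $|I'|\ge\pi|I|/4$ and $|I'|\ge 2\ell$, so $\binom{|I'|}\ell\ge(\pi/8)^\ell\binom{|I|}\ell$. Thus
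$$\operatorname*{avg}_{J\subseteq I'}\|\Phi_J\|^2\le2k^2P(8L^8)^\ell .$$

Since $z$ is early for $s$, each $S_i$ has density at most $2/b=L^{-24}$ in $U_i$. Write $f^\rho_i=\langle\varphi^\rho_i,\mathbf 1_{S_i}\rangle=f_{t,i}(e^\rho_i)$. By the Cauchy–Schwarz inequality,
$$\sum_{\rho\text{ accepted in stage }s}p_\rho\operatorname*{avg}_{J\subseteq I'}\prod_{i\in J}f_i^\rho=\operatorname*{avg}_{J\subseteq I'}\Bigl\langle\Phi_J,\prod_{i\in J}\mathbf 1_{S_i}\Bigr\rangle\le\sqrt{2k^2P}\,(8L^{-16})^{\ell/2}.$$

Suppose $\sigma_\rho>\varepsilon/2$, and draw the elements of $J$ one at a time. Since $\ell\le\varepsilon|I'|/4$, each factor $f^\rho_i$ has conditional mean at least $\varepsilon/4$. The average of the product is therefore at least $(\varepsilon/4)^\ell$. So the requests in Case 3 have total price at most
$$\sqrt{2k^2P}\,(128/L^2)^{\ell/2}\le k^{-4}.$$

The three cases total at most $6k^{-4}$. A union bound over the at most $k$ tests completes the proof. □

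It remains to show that the rejections do not settle all the edges.

**Lemma 2.7.** *With probability $1-o(1)$, some edge is unsettled throughout $[0,T)$.*

*Proof.* Let $X=\prod_iX_i$. Fix a cohort $(s,z)$ with $z$ of height $h$, and a request $\rho$ of stage $s$. Let $y$ be uniform in the cell $\prod_iA_i^\rho$.

For $i\in I=I(s,z)$, the mean of $\varphi_i^\rho$ on $X_i$ is
$$\frac{|U_i|}{|X_i|}\,\mathbb P_y(y_i\in X_i)\le2b^h\,\mathbb P_y(y_i\in X_i),$$
where $U_i$ is the set of stage $s$. On $\mathcal B$ we have $|I|\ge Bb^h/4$. Maclaurin's inequality and then Jensen's inequality give
$$\operatorname*{avg}_{x\in X}K_\rho(x)\le\Bigl(\frac8B\,\mathbb E_yN(y)\Bigr)^\ell\le\mathbb E_y\Bigl(\frac{8N(y)}B\Bigr)^\ell .$$

Multiply the right side by $\mathbf 1_{\mathcal B}$ and take its expectation given the history through stage $s$. By Lemma 2.5(a), the result is at most
$$(8L^7)^\ell+k^\ell e^{-\Lambda/2}\le2(8L^7)^\ell .$$

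Call a tuple *blocked* if the final value of some $F_{s,z}$ on it exceeds $L^{8\ell}$. There are at most $k$ cohorts. Hence the blocked fraction of $X$, multiplied by $\mathbf 1_{\mathcal B}$, has expectation at most $2kP(8/L)^\ell=o(1)$. So with probability $1-o(1)$, at least half of $X$ is unblocked.

We have $\mathrm{vol}(X)=(2b^H)^{-k_1}\ge k^{-k_1}$, and the unblocked part of $X$ is a disjoint union of at most $M$ boxes. By (2), it contains at least $mk^{-k_1}/4$ entries of $\mathcal L$. On the other hand, the number of top guards started before time $T$ is at most
$$mk^{4-2k_2}+1<mk^{-k_1}/4.$$

Thus there is an unblocked entry $e\in X$ whose top guard has not been started. Its main vertices are true. It lies in $\prod_iU_i$ at all times, so each of its started guards was a request, and that request was accepted. Its edge is therefore unsettled. □

*Proof of Lemma 2.2.* Every outcome defines a pair $(\delta,W)$ satisfying (T1). Since $\mathcal A$ is deterministic, its run on the fixed input $\delta$ agrees before time $T$ with its run against the adversary. Lemma 2.7 therefore gives (T3) with probability $1-o(1)$.

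For (T2), the cheapest false guard of an entry $e$ is either $\beta_1(e)$, or $\beta_{j+1}(e)$ for an accepted request on $\beta_j(e)$. The first guards cost $1$ in total. It thus suffices to show that the accepted requests on exposed entries have total price at most $1$.

Each stage has at least $H/2$ cohorts, with disjoint sets of classes. By Lemma 2.5(b), on $\mathcal B$ an accepted request can have an exposed tuple only in two ways.

- The tuple fails a test of its stage. By Lemma 2.6, these requests have price at most $1/2$ with probability $1-o(1)$.
- The exceptional event of Lemma 2.5 occurs for the tuple in some cohort of its stage. The expected price of these requests is at most $PHe^{-\Lambda/2}=o(1)$, so it too is at most $1/2$ with probability $1-o(1)$.

Hence some outcome is a trap. □

### 2.2 A Nearly Optimal Polynomial Deterministic Algorithm

Our algorithm works in phases. In each phase it places a *load* $\psi(v)\le\gamma(v)$ on vertices until every unsettled edge contains an unevaluated vertex that is *full*, meaning that $\psi(v)=\gamma(v)$. It then evaluates the full vertices. A processor with time to spare continues with the vertices that are closest to full.

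To keep very expensive vertices out, a vertex takes no load until a global counter $Y$ is large enough. Let $k\ge2$ and $c=\lceil\sqrt{\ln k}\,\rceil$, and write $t^+=\max\{t,0\}$.

> **Algorithm** $\mathcal N(G,\delta,\gamma)$
>
> Set $Y\leftarrow0$ and $\psi\leftarrow0$. While some edge is unsettled, perform the next phase $j$:
>
> 1. For each unsettled edge $e$, with $v$ ranging over its unevaluated vertices:
>    - $g(v)\leftarrow(k\gamma(v)/c-Y)^+$
>    - $y\leftarrow\min_v\{g(v)+\gamma(v)-\psi(v)\}$
>    - $\psi(v)\leftarrow\psi(v)+(y-g(v))^+$
>    - $Y\leftarrow Y+y$
> 2. Let $y_j$ be the increase of $Y$ in this phase. Let $f_j$ be the largest total cost of the full unevaluated vertices in one class. Put $b_j=f_j+y_j$.
> 3. In parallel, each processor evaluates its unevaluated vertices of positive load, in nonincreasing order of $\psi(v)/\gamma(v)$. It stops when it has worked for at least $b_j$ units of time or has no such vertex left.
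> 4. Wait until all processors have stopped.

**Theorem 2.8.** *Algorithm $\mathcal N$ is deterministic and non-preemptive, uses $O(k^2|E(G)|+k|V(G)|\log|V(G)|)$ arithmetic operations, and satisfies*
$$d(\mathcal N)\le d_f(\mathcal N)\le k\ln k+O(k\sqrt{\ln k}).$$

*Proof.* After line 1 every unsettled edge has a full unevaluated vertex, and line 3 evaluates all full vertices. So there are at most $k$ phases, and $f_j,y_j>0$ in each. The bound on the number of operations follows.

From now on $Y$ denotes the final value of the counter, and $f=\sum_jf_j$. A vertex of positive load costs at most $cY/k$, so phase $j$ lasts at most $b_j+cY/k$. Therefore
$$\gamma(\mathcal N(\mathcal I))\le f+(1+c)Y. \tag{7}$$

*Bounding $Y$.* Let $x$ be an optimal fractional evaluation, and view line 1 as raising the counter continuously. Once the counter reaches $k\,\mathrm{opt}_f/c$, every vertex with $x_v>0$ accepts load. From then on, by (1), $\sum_vx_v\psi(v)$ grows at least as fast as the counter. This sum never exceeds $k\,\mathrm{opt}_f$. Hence
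$$Y\le k(1+1/c)\,\mathrm{opt}_f. \tag{8}$$

*Bounding $f$.* Fix a class $V_i$. After line 1 of phase $j$, let
$$h_j(s)=\max\Bigl\{\sum_vu_v\psi(v):\ 0\le u_v\le1,\ \sum_vu_v\gamma(v)\le s\Bigr\},$$
where $v$ ranges over the unevaluated vertices of $V_i$. This function is concave with $h_j(0)=0$, and the maximum is attained greedily in the order of line 3.

Line 3 either removes all the load from the class, or removes an initial segment of this order of cost $b'\ge b_j$. In the second case, the corresponding function for the remaining vertices is
$$h_j(s+b')-h_j(b')\le h_j(s+b_j)-h_j(b_j)\le\frac s{s+b_j}\,h_j(s+b_j),$$
by concavity. The last expression is an upper bound in the first case too.

Each edge has one vertex in $V_i$, so the next phase adds load at most $y_{j+1}$ to the class. By induction, for $s>0$,
$$\frac{h_j(s)}s\le\sum_{t\le j}\frac{y_t}{s+b_t+\dots+b_{j-1}}. \tag{9}$$

For the class that defines $f_j$, we have $h_j(f_j)=f_j$. Apply (9) to this class with $s=f_j$, multiply by $f_j$, and sum over $j$:
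$$f\le\sum_ty_t\Bigl(1+\sum_{j>t}\frac{f_j}{y_t+f_{t+1}+\dots+f_j}\Bigr)\le Y+\sum_ty_t\ln\Bigl(1+\frac f{y_t}\Bigr)\le Y+Y\ln\Bigl(1+\frac{kf}Y\Bigr).$$
The last step is Jensen's inequality over at most $k$ phases.

Each $f_j$ is at most $Y$, so $f/Y\le k$. Substituting twice into the last display gives
$$f/Y\le1+\ln\bigl(1+k+k\ln(1+k^2)\bigr)=\ln k+O(\log\log k).$$
Together with (7) and (8), this proves the theorem. □

## 3. THE INTEGRAL CASE

We now compare algorithms with $\mathrm{opt}$. On the instances of Section 2.1 the fractional optimum is small, but the true optimum need not be. An algorithm of low deficiency that runs for a long time on such an instance thereby certifies that the true optimum is large. We show that these certificates refute random formulas.

### 3.1 Lower Bounds for Polynomial Time Algorithms

Consider $N$ variables with values in $\{1,\dots,q\}$. A *literal* asserts that a given variable has a given value. A *clause* is a disjunction of $r$ literals. A *random $(q,r,\Delta)$-formula* has $m=\Delta N$ clauses, all of whose literals are independent and uniform.

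An *$\eta$-refutation scheme* for $(q,r,\Delta)$ is a nondeterministic polynomial time machine with two properties:

- it accepts no formula that has an assignment violating at most $\eta m$ clauses;
- for all large $N$, it accepts a random formula with probability at least $1/2$.

**Hypothesis R.** *There is an integer $C\ge2$ such that, for every prime $q$ and every $\eta>0$, there are arbitrarily large integers $\Delta$ for which $(q,Cq,\Delta)$ has no $\eta$-refutation scheme.*

This is an analogue of the hypothesis of Feige [2002] on random 3-SAT. It allows nondeterminism and larger alphabets, and it is not known to follow from $\mathrm P\ne\mathrm{NP}$ or from Feige's hypothesis. Extensions of the latter to other predicates are proposed by Barak et al. [2013], and nondeterministic versions are discussed by Pich and Santhanam [2019]. The nondeterministic refutations of Feige et al. [2006] for 3-SAT need about $N^{1.4}$ clauses, whereas our formulas have $O(N)$.

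There is also direct evidence for it. Evaluate $q+1$ pairwise non-proportional linear forms at a uniform point of $\mathbb F_q^2$. The values are uniform and pairwise independent, and one of them is always zero. So a clause of width at least $q+1$ supports a pairwise uniform distribution on its satisfying assignments. For random instances of such constraints at constant density, Kothari et al. [2017] prove that sum-of-squares refutations require degree $\Omega(N)$.

**Theorem 3.1.** *Assume Hypothesis R. For all sufficiently large $k$, every deterministic non-preemptive polynomial time algorithm for* $\mathsf{dD}k\mathsf O$ *has deficiency* $\Omega(k\log k/\log\log k)$. *The degree of the polynomial may depend on $k$.*

*Proof.* Fix a large $k$, and use the parameters of Section 2.1. Suppose that a polynomial time algorithm $\mathcal A$ has $d(\mathcal A)<kH/(320C)$. By Bertrand's postulate, choose a prime $q$ with
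$$BH/(80C)\le q\le BH/(20C).$$
Put $r=Cq$ and $\eta=1/(2\Gamma)$. We construct an $\eta$-refutation scheme for $(q,r,\Delta)$ for every sufficiently large $\Delta$, contradicting the hypothesis.

Let $n=qN$ and $m=\Delta N$, where $\Delta\ge q\Delta_0$. Given $W$, label the vertices of each $W_i$, in order, cyclically by the $qN$ literals. Each literal labels exactly $BH$ vertices of $W_i$. An entry that is not exposed has at least $r$ coordinates in $W$. The labels of the first $r$ of them form its *clause*.

On a formula $\phi$ with $m$ clauses, the machine proceeds as follows.

1. Guess a list $\mathcal L\in\Omega^m$ and a pair $(\delta,W)$.
2. Check that the pair is a trap for $\mathcal A$. Condition (T3) is checked by simulating $\mathcal A$.
3. Accept if, for all but at most $\eta m$ indices $t$, the $t$-th entry is exposed or its clause equals the $t$-th clause of $\phi$.

As $k$ and $\Delta$ are fixed, this takes polynomial time.

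*Soundness.* Suppose that $\phi$ is accepted and that some assignment violates at most $\eta m$ of its clauses. Take all vertices of $W$ whose label is satisfied by this assignment. They are false vertices, and they cost $BHN/n=BH/q\le80C$ in each main class.

They settle all but at most $2\eta m$ of the edges of non-exposed entries. Settle those by their top guards, at total cost at most $2\eta\Gamma=1$. By (T2), the edges of exposed entries can be settled by guards of total cost at most $2$.

Thus $\mathrm{opt}\le80C$. By (T3), $d(\mathcal A)\ge k_1H/(80C)\ge kH/(320C)$, a contradiction.

*Completeness.* There are at most $2^{\chi N}$ choices of $W$, where $\chi=k_1b^H\tau q$ does not depend on $\Delta$. By Lemma 2.2, some fixed $W$ is part of a trap for at least a fraction $2^{-\chi N-1}$ of all lists.

For this $W$, generate a formula from a uniform list $\mathcal L$. Use the clause of each non-exposed entry, and a fresh uniform clause for each exposed entry. Given which coordinates lie in $W$, those coordinates are independent and uniform in their sets $W_i$. So the formula generated is uniformly distributed.

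Let $\mathcal S$ be the set of formulas that agree with all the non-exposed entries of some list and trap. We have shown that $\mathcal S$ has probability at least $2^{-\chi N-1}$.

Let $\operatorname{dist}(\phi)$ be the least number of clauses that must be changed to bring $\phi$ into $\mathcal S$. Changing one clause changes this quantity by at most $1$. The bounded differences inequality [McDiarmid 1989] therefore gives
$$\mathbb P(\operatorname{dist}\le\mathbb E\operatorname{dist}-t)\le e^{-2t^2/m}\qquad(t\ge0).$$
Taking $t=\mathbb E\operatorname{dist}$ yields $\mathbb E\operatorname{dist}\le\sqrt{m\chi N}$. This is at most $\eta m/2$ once $\Delta\ge4\chi/\eta^2$.

By Markov's inequality, $\operatorname{dist}(\phi)\le\eta m$ with probability at least $1/2$. The machine accepts every such $\phi$. □

Theorems 2.8 and 3.1 combine as follows.

**Corollary 3.2.** *Under Hypothesis R, the best deficiency of a deterministic non-preemptive polynomial time algorithm for* $\mathsf{dD}k\mathsf O$ *is* $k(\log k)^{1+o(1)}$. *In particular, for large $k$ no such algorithm has deficiency $k$.*

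### 3.2 A Deficiency-optimal Exponential Algorithm

The following simple observation shows that Theorem 3.1 cannot be made unconditional without separating P from NP.

**Proposition 3.3.** *There is a deterministic non-preemptive algorithm for* $\mathsf{dD}k\mathsf O$ *of deficiency at most $k$ that runs in polynomial time with an* NP *oracle.*

*Proof.* In each round, find a set of unevaluated vertices that meets every unsettled edge and minimizes the largest cost in one class. Evaluate this set. The unevaluated part of an optimal solution is a candidate, so each round lasts at most $\mathrm{opt}$. Every unsettled edge has a new vertex evaluated in each round, so there are at most $k$ rounds. □

This matches the lower bound $k$ of Carmo et al. [2007, Corollary 3.3], which holds for deterministic algorithms of any running time.

## 4. OPEN PROBLEMS

Our results leave the following questions.

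- Is the best deterministic fractional deficiency $\Theta(k\log k)$? Our bounds differ by a factor of order $\log\log k$.
- Does a superlinear lower bound on the deficiency of deterministic polynomial time algorithms follow from a worst-case assumption, such as $\mathrm{NP}\ne\mathrm{coNP}$?
- For which small $k$ can a deterministic polynomial time algorithm attain deficiency $k$ without preemption? We do not know the answer for $k=2$.

The first question of Carmo et al., on randomized algorithms for a single processor, is not addressed here.
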